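# Path Depths Fix the NNGP Convergence Bound Only up to a Square: A Circuit Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The least eigenvalue of the Neural Network Gaussian Process (NNGP) kernel is a standard certificate for the convergence of a wide network. For ReLU networks wired by a directed acyclic graph (DAG), Chen, Huang, Gong, Hanin and Wang proposed to estimate it from the depths of the end-to-end paths. We ask how much those depths determine. On any fixed training set, two DAGs with the same path depths have normalized least eigenvalues satisfying $\lambda'\gtrsim\lambda^2$, and exchanging two blocks can turn $\lambda$ into order $\lambda^2$. The quantity that governs the eigenvalue is the power that the ReLU edges dissipate when the graph is read as a nonlinear circuit. It takes one pass over the edges to compute. It gives the worst-case eigenvalue on separated data up to absolute constants, for every DAG, sample size and dimension. Finally, on almost every training set, the exact value of the least eigenvalue identifies the wiring up to unfolding.

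## 1 Introduction

A network with branches and skip connections is often pictured as a collection of paths. Chen et al. [1] made this picture quantitative. They bound the convergence rate of a wide DAG network through $\lambda_{\min}(K^{(H)})$, the least eigenvalue of its output NNGP matrix. They then summarize the graph by its number $P$ of end-to-end paths and the number $d_p$ of parameterized edges on each path $p$. Their effective depth $\bar d=\frac1P\sum_p d_p$ and their effective width are both functions of the list $(d_p)$.

This list forgets where paths merge, which raises two questions:

- **Q1:** If two networks have the same path depths, how far apart can their least eigenvalues be?
- **Q2:** Which property of the graph does the least eigenvalue measure?

Our answers are the following.

- **A circuit formula (Theorem 3.3).** We define the *dissipation* $Q_G(s)$ of a DAG $G$. Over $\delta$-separated sets of at most $N$ points in dimension $q$, the worst-case normalized eigenvalue has order $Q_G(\delta^2/\min\{q,\log_2N\})$. One training set is worst for all DAGs at once.
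- **A square law (Theorem 3.4).** Path depths determine the normalized eigenvalue up to squaring, and no better. There are two DAGs with $O(n^2)$ edges, built from the same two blocks, for which $\lambda_{\min}(K^{(H)})$ has order $1$ and $n^{-2}$ respectively.
- **Identifiability (Theorem 5.1).** On almost every training set, two DAGs have the same least eigenvalue only if they have the same path count and the same unfolding.

All results concern the infinite-width kernel. Its least eigenvalue is the slowest rate of gradient flow when only the readout is trained. When all layers are trained, it is a lower bound on that rate.

## 2 Related works

### 2.1 Least eigenvalues of neural kernels

Convergence proofs for wide networks rest on the least eigenvalue of a Gram matrix [1, 2]. A standard way to bound it from below is to apply Gershgorin's theorem to high entrywise powers of the data Gram matrix [3, 4], and we use this device.

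For the NNGP kernel of one ReLU layer, Karhadkar et al. [5] prove a lower bound of order $\delta^4$, up to dimensional and logarithmic factors. Becchetti et al. [6] obtain $\delta^3/\log^{3/2}N$ and note that their argument does not show tightness. The one-edge case of Theorem 3.3 shows that this rate is tight when $q\gtrsim\log N$. Our matching construction uses vectors that annihilate polynomials, an idea from radial basis interpolation [7].

### 2.2 Skip connections and paths

Veit et al. [8] observed that residual networks behave like ensembles of paths. Barzilai et al. [9] give a kernel version of this view for convolutional ResNets. Zhu et al. [10] bound the least eigenvalue of the neural tangent kernel for chains with optional one-layer skips, with a gap that depends on depth. We know of no earlier two-sided NNGP estimate that is uniform over graphs.

Depth does not change the eigenvalue decay exponent of ReLU kernels [11]. If the activation may be chosen freely, one hidden layer realizes every dot-product kernel [12]. Theorem 5.1 shows that, with ReLU fixed, the exact eigenvalues still record the wiring.

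### 2.3 Branching processes, capacities and transcendence

Reading a compositional kernel as the generating function of a branching process is due to Liang and Tran-Bach [13]. Comparing concave recursions on trees with nonlinear capacities is due to Pemantle and Peres [14], and Lemma A.1 is an instance of their argument. That comparison handles two training points. For $N$ points the capacity must be replaced by the dissipation, and the main step is a tail estimate that is uniform over graphs. Theorem 5.1 uses Ax's functional version of Schanuel's conjecture [15].

## 3 Order matters: least eigenvalues from a nonlinear circuit

### 3.1 Problem setup and notations

A training set $X$ consists of $N\ge2$ unit vectors $x_i\in\mathbb R^q$, no two of them parallel. Write $c_{ij}=\langle x_i,x_j\rangle$ and $\Gamma=[c_{ij}]$. We call $X$ *$\delta$-separated* if $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$.

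A DAG has nodes $0,\dots,H$ in topological order, with input $0$ and output $H$. Each edge $e=(v,t)$ is a skip edge or a ReLU edge, and parallel edges are allowed. Every edge lies on an end-to-end path, and at least one is a ReLU edge. The *depth* of a path is its number of ReLU edges.

A ReLU edge acts on correlations by the arc-cosine map [16],
$$h(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
A *weighted DAG* has weights $w_e>0$ whose sum over the edges entering each node is at most $1$. Any deficit represents a bias. Its normalized kernels are $k_0(c)=c$ and
$$1-k_t=\sum_{e=(v,t)\text{ skip}}w_e(1-k_v)+\sum_{e=(v,t)\text{ ReLU}}w_e\,(1-h\circ k_v).\tag{1}$$
We study
$$\lambda(G,X)=\lambda_{\min}(\bar K),\qquad \bar K=[k_H(c_{ij})].$$

A DAG is *plain* if $w_e=P_v/P_t$, where $P_t$ counts the paths from $0$ to $t$. Then (1) is the propagation rule of [1, Section 3.3], and $K^{(H)}=P\bar K$ with $P=P_H$.

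The symbols $\lesssim$ and $\asymp$ hide absolute constants. With a subscript $X$, the constants may depend on the training set. They never depend on the graph.

**Remark 3.1.** Suppose the input is embedded by a fixed Gaussian matrix. For a graph without skips, the plain recursion is the exact infinite-width kernel when each edge applies its ReLU before its linear map.

The forward pass written in [1] has additional cross terms. Expanding its skips writes node $t$ as $a_tX^{(0)}+\sum_ea_{te}Y_e$, where $Y_e$ is the output of the ReLU edge $e$. Distinct edges have independent weights, so their limiting cross terms are products of means. These are nonnegative constants. The limiting kernel is therefore that of a weighted DAG, and Theorem 3.3 covers it too.

### 3.2 Preliminary: the path rule on two points

The general rule proposed in [1, Section 3.3] is
$$\lambda_{\min}(K^{(H)})\le\min_{i\ne j}\Big(P-\sum_ph^{\circ d_p}(c_{ij})\Big).\tag{2}$$
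Take two points with correlation $c\in[0,1)$. The left side is $P(1-k_H(c))$. Since $h$ is increasing and convex, Jensen's inequality gives $k_H\le\frac1P\sum_ph^{\circ d_p}$ by induction over nodes. On two points, (2) therefore holds in the *opposite* direction.

Equality holds for the three examples in [1], where no ReLU edge receives a mixture of different kernels. For a residual block followed by one ReLU edge, $k_H(c)=h\big(\frac{c+h(c)}2\big)$, and strict convexity shows that (2) fails. We next determine how large this effect can be.

### 3.3 How does the least eigenvalue propagate through a DAG?

**Definition 3.2 (Capacity and dissipation).** Fix $s>0$ and give the input node the pair $(C,Q)=(s,0)$. A skip edge passes a pair unchanged. A ReLU edge applies
$$(C,Q)\longmapsto\left(\frac{C}{(1+\sqrt C)^2},\ \frac{Q+C^{3/2}}{(1+\sqrt C)^3}\right).\tag{3}$$
Each node takes the $w_e$-weighted sum of its incoming pairs. The output pair consists of the *capacity* $C_G(s)$ and the *dissipation* $Q_G(s)$.

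Equivalently, a ReLU edge adds $1$ to both $C^{-1/2}$ and $QC^{-3/2}$.

To see the circuit, unroll the graph into the tree of backward paths from the output. Let $\omega$ be the product of the weights from the root through a given edge. Under a voltage drop $V$, a ReLU edge dissipates power $\omega|V|^3$, and a skip edge is a wire. Each leaf is grounded through a load that dissipates $\omega s|V|^3$. Apply unit voltage at the root. The minimum of $V^3+C(1-V)^3$ on $[0,1]$ is attained at $V=\sqrt C/(1+\sqrt C)$, which gives (3). Thus $C$ is the minimal total power, and $Q$ is the part spent in ReLU edges.

We work out three graphs before stating the general results.

**A chain.** For $d$ ReLU edges in series and $s=r^{-2}$,
$$C=\frac1{(r+d)^2},\qquad Q=\frac d{(r+d)^3}.\tag{4}$$
The first formula reflects the known $d^{-2}$ convergence of ReLU correlations to $1$ [17].

The next two graphs use a block $B_n$, where $n\ge4$ is a power of two. It has two parallel branches. The short branch is one ReLU edge. The long branch is a series of $2\log_2n$ diamonds, followed by single ReLU edges until its depth is $n^2$. A diamond consists of two parallel routes of two ReLU edges each, so it doubles the path count and acts on $(C,Q)$ like two edges in series. The branches therefore receive plain weights $1/(n^2+1)$ and $n^2/(n^2+1)$.

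**$G_n^-$ (a chain of depth $n$, then $B_n$).** Here
$$C(1)=\frac1{(n^2+1)(n+2)^2}+\frac{n^2}{(n^2+1)(n^2+n+1)^2}\le2n^{-4}.\tag{5}$$

**$G_n^+$ ($B_n$, then a chain of depth $n$).** At $s=1$ the capacity after the block is at least $1/(4n^2+4)$, so it equals $R^{-2}$ for some $R\le3n$. After the chain,
$$Q(1)\ge\frac n{(R+n)^3}\ge\frac1{64n^2}.\tag{6}$$

Both graphs have one path of depth $n+1$ and $n^2$ paths of depth $n+n^2$. They have the same number of parameters and no skip edges.

**General rules.** The first theorem converts dissipation into eigenvalues.

**Theorem 3.3 (Circuit formula).** Let $N,q\ge2$ and $0<\delta\le1$. Put $\kappa=\min\{q,\log_2N\}$ and $s=\delta^2/\kappa$.

(a) Every weighted DAG $G$ and every $\delta$-separated training set $X$ of at most $N$ points in $\mathbb R^q$ satisfy
$$\lambda(G,X)\gtrsim Q_G(s).$$

(b) If $N\ge8$ and $\delta\le1/12$, there is one such set $X^*$ for which $\lambda(G,X^*)\lesssim Q_G(s)$ holds for every weighted DAG $G$.

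(c) If a training set $X$ is affinely dependent, for instance if it has at least $q+2$ points, then $\lambda(G,X)\asymp_XQ_G(1)$.

The second theorem answers Q1. For a plain DAG, let $D$ be the depth of a uniformly random end-to-end path, and define
$$n_*=\min\{n\in\mathbb Z_{\ge1}:\ \Pr(1\le D\le n)\ge n^{-2}\}.$$

**Theorem 3.4 (Square law).** Fix any training set $X$.

(a) If two plain DAGs $G,G'$ have the same distribution of path depths, then
$$\lambda(G',X)\gtrsim_X\lambda(G,X)^2.$$

(b) If a plain DAG has no path of depth $0$, then $n_*^{-4}\lesssim_X\lambda(G,X)\lesssim_Xn_*^{-2}$.

(c) These exponents are sharp. Both $G_n^+$ and $G_n^-$ have $n_*=n+1$, and
$$\lambda(G_n^+,X)\asymp_Xn^{-2},\qquad\lambda(G_n^-,X)\asymp_Xn^{-4}.$$

In particular, no formula in $P$, the depths $d_p$ and the parameter count can give $\lambda_{\min}(K^{(H)})$ up to a factor independent of the graph.

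## 4 Practical principle: compare depth with the resolution of the data

Theorem 3.3 attaches a depth scale to the data, namely $r=\sqrt\kappa/\delta$. Under the hypotheses of part (b), let $\Lambda(G)$ be the infimum of $\lambda(G,X)$ over the sets allowed in part (a).

**Corollary 4.1.** Every plain DAG satisfies $\Lambda(G)\lesssim\min\{\bar d,r\}/r^3$. If all its paths have depth at most $r$, then
$$\Lambda(G)\asymp\bar d/r^3 .$$

Below the scale $r$, the effective depth of [1] is thus the correct worst-case statistic. Its effect is opposite to the one suggested by (2), because the eigenvalue *grows* with $\bar d$. Above that scale the order of the blocks matters, and one should compute $Q$.

By (4), a chain of depth $\lceil\min\{\bar d,r\}\rceil$ reaches the upper bound in the corollary. At equal output variance, no plain DAG improves on the best chain by more than a constant factor in the worst case.

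## 5 The exact eigenvalue identifies the wiring

Some changes to a graph plainly preserve its normalized kernel, such as duplicating a subnetwork and splitting its weight between the copies. We factor these out as follows.

Assign the formal symbol $\tau_0=\mathsf x$ to the input of a plain DAG, and put
$$\tau_t=\sum_{e=(v,t)\text{ skip}}w_e\,\tau_v+\sum_{e=(v,t)\text{ ReLU}}w_e\,\mathsf r[\tau_v].$$
These are formal convex combinations of symbols, and $\mathsf r[\tau]$ and $\mathsf r[\tau']$ are the same symbol exactly when $\tau=\tau'$. We call $\tau_H$ the *unfolding*. It is the weighted tree of backward paths, with skips contracted and identical sibling subtrees merged.

**Theorem 5.1 (Identifiability).** Let $N\ge2$ and $q\ge3$. For almost every $X\in(\mathbb S^{q-1})^N$, the following are equivalent for every pair of plain DAGs:

1. Their matrices $K^{(H)}$ have the same least eigenvalue.
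2. Their matrices $K^{(H)}$ have some eigenvalue in common.
3. They have the same path count and the same unfolding.

The theorem concerns exact values. We make no claim that the wiring can be recovered stably from a noisy eigenvalue.

## 6 Conclusion

The exact least NNGP eigenvalue generically determines the unfolded graph. Its worst-case order of magnitude is the power dissipated by the ReLU edges of a cubic circuit. Path depths alone fix its normalized value only up to a square. We have not optimized the absolute constants, so these estimates describe growing families of graphs and do not rank small cells.

## A Proof of Theorem 3.3

We have $h(0)=1/\pi$, $h'(0)=1/2$, $h''(c)=1/(\pi\sqrt{1-c^2})$ and $h(1)=1$. Hence $h$ is a probability generating function, and by (1) so is $k_H$. Write $k_H(c)=\mathbb E\,c^Z$. Then
$$\bar K=\sum_{n\ge0}\Pr(Z=n)\,\Gamma_n,\qquad\Gamma_n=[c_{ij}^n]\succeq0.\tag{7}$$

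The proof has three steps.

- **Step 1.** Compare the kernel recursion with the circuit (Lemma A.1).
- **Step 2.** Show that the tail of $Z$ has the order of the dissipation, uniformly over graphs (Lemmas A.2 and A.3).
- **Step 3.** Bound the least eigenvalue of (7) on both sides by that tail (Lemmas A.4 and A.5).

### A.1 Lemmas

For $x,s\in(0,1]$, put
$$\phi(x)=1-h(1-x),\qquad u(s)=1-k_H(1-s),\qquad F(s)=u(s)-su'(s).$$
For all $a,x>0$, put $\phi_a(x)=x/(1+a\sqrt x)^2$. The functions $u$ and $C$ are built from the identity by the same weighted sums. At ReLU edges, $u$ uses $\phi$ and $C$ uses $\phi_1$. Direct differentiation gives
$$\phi_1'(x)=(1+\sqrt x)^{-3},\qquad\phi_1(x)-x\phi_1'(x)=\phi_1(x)^{3/2}.\tag{8}$$
By the chain rule, $C-sC'$ obeys the recursion for $Q$. Therefore $Q=C-sC'$.

**Lemma A.1 (Comparison).** For $s\in(0,1]$, we have $16\,C(s/16)\le u(s)\le64\,C(s/64)$.

**Lemma A.2 (Subquadratic growth).** The functions $u$ and $C$ are increasing and concave, and $F$ and $Q$ are nonnegative and nondecreasing. Moreover, $Q(s)/s^{3/2}$ and $F(s)/s^\gamma$ are nonincreasing, where $\gamma=2/(\pi-2)<2$.

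**Lemma A.3 (Tail estimate).** Let $T(s)=\mathbb E[\mathbf 1_{Z\ge2}\min\{1,sZ\}^2]$. For $s\in(0,1]$,
$$\Pr(Z>1/s)\asymp T(s)\asymp Q(s).$$

**Lemma A.4 (High powers).** In the setting of Theorem 3.3(a), $\Gamma_n\succeq\frac12I$ for all $n\ge6/s$.

**Lemma A.5 (A hard training set).** In the setting of Theorem 3.3(b), there are a $\delta$-separated set $X^*$ of at most $N$ points and a matrix $M\succeq0$ of trace $1$ such that, for all $n\ge0$,
$$\operatorname{tr}(M\Gamma_n)\lesssim\mathbf 1_{n\ge2}\min\{1,sn\}^2 .$$

**Proof of Theorem 3.3.** By (7) and Lemmas A.4, A.3 and A.2,
$$\lambda(G,X)\ge\tfrac12\Pr(Z>6/s)\gtrsim Q(s/6)\ge6^{-3/2}Q(s).$$
This is (a). Lemmas A.5 and A.3 give $\lambda(G,X^*)\le\operatorname{tr}(M\bar K)\lesssim T(s)\lesssim Q(s)$, which is (b).

Every training set is $\delta$-separated for some $\delta\in(0,1]$, and $Q(s)\ge s^{3/2}Q(1)$. Part (a) therefore gives
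$$\lambda(G,X)\gtrsim_XQ(1)\quad\text{for every training set }X.\tag{9}$$
If $X$ is affinely dependent, some unit vector lies in the kernels of both $\Gamma_0$ and $\Gamma_1$. Since $\|\Gamma_n\|\le|X|$, testing (7) on this vector gives $\lambda(G,X)\le|X|\Pr(Z>1)\lesssim_XQ(1)$. This proves (c). ∎

### A.2 Proofs of lemmas

**Proof of Lemma A.1.** Write $x=1-\cos\theta=2\sin^2(\theta/2)$ with $\theta\in[0,\pi/2]$. Then $\phi'(x)=1-\theta/\pi$ and $\sqrt{2x}\le\theta\le\frac\pi2\sqrt x$. Integrating, and using $2\sqrt2/(3\pi)>1/4$, gives
$$x(1-\sqrt x/3)\le\phi(x)\le x(1-\sqrt x/4).$$
For $y\in[0,1]$, convexity gives $(1+y/4)^{-2}\le1-y/3$ and $(1+y/8)^{-2}\ge1-y/4$. Hence $\phi_{1/4}\le\phi\le\phi_{1/8}$ on $[0,1]$.

These maps are increasing, so the inequalities propagate through the graph. Since $a^2\phi_a(x)=\phi_1(a^2x)$, the recursion that uses $\phi_a$ has output $a^{-2}C(a^2s)$. ∎

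**Proof of Lemma A.2.** Call $f$ *$\beta$-regular* if it is increasing and concave, $f(0+)=0$, and
$$-x^2f''(x)\le\beta\,\big(f(x)-xf'(x)\big).$$
The identity is $\beta$-regular, and positive linear combinations preserve the property. So does composition. Indeed, if $\varphi$ and $f$ are $\beta$-regular, then $0\le xf'\le f$, and
$$\begin{aligned}
-x^2(\varphi\circ f)''&=-\varphi''(f)(xf')^2-\varphi'(f)\,x^2f''\\
&\le\beta\big(\varphi(f)-f\varphi'(f)\big)+\beta\varphi'(f)(f-xf')\\
&=\beta\big(\varphi\circ f-x(\varphi\circ f)'\big).
\end{aligned}$$

By (8), $-x^2\phi_1''=\frac32x^{3/2}(1+\sqrt x)^{-4}$, so $\phi_1$ is $\frac32$-regular. Next, $-\phi''(x)=1/(\pi\sqrt{x(2-x)})$ and $\phi-x\phi'=-\int_0^xy\phi''(y)\,dy$. For $x\le1$ it follows that
$$\frac{\phi-x\phi'}{-x^2\phi''}=\int_0^1\sqrt{\frac{t(2-x)}{2-tx}}\,dt\ge\int_0^1\sqrt{\frac t{2-t}}\,dt=\frac\pi2-1=\frac1\gamma .$$
So $\phi$ is $\gamma$-regular on $(0,1]$. All node values in the recursion for $u$ stay in this interval.

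Hence $C$ is $\frac32$-regular and $u$ is $\gamma$-regular. Since $(f-xf')'=-xf''$, this says that $0\le sQ'\le\frac32Q$ and $0\le sF'\le\gamma F$. ∎

**Proof of Lemma A.3.** *First, $F\asymp T$.* By definition,
$$F(s)=1-k_H(1-s)-sk_H'(1-s)=\Pr\big(\mathrm{Bin}(Z,s)\ge2\big).$$
Fix an integer $z\ge2$. A union bound gives $\Pr(\mathrm{Bin}(z,s)\ge2)\le\min\{1,sz\}^2$. If $sz\le1$, this probability is at least $\binom z2s^2(1-s)^{z-2}\ge(sz)^2/(4e)$. If $sz>1$, it is at least $1/(4e)$ by monotonicity in $s$. Thus $F\le T\le11F$.

*Second, $\Pr(Z>1/s)\asymp T(s)$.* Since $1/s\ge1$, we have $\Pr(Z>1/s)\le T(s)$. For $\varepsilon\in(0,1)$, Lemma A.2 gives
$$\varepsilon^\gamma F(s)\le F(\varepsilon s)\le T(\varepsilon s)\le\varepsilon^2T(s)+\Pr(Z>1/s)\le11\varepsilon^2F(s)+\Pr(Z>1/s).$$
Because $\gamma<2$, we can fix $\varepsilon$ with $11\varepsilon^{2-\gamma}=\frac12$. Then $\Pr(Z>1/s)\ge\frac12\varepsilon^\gamma F(s)$.

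*Third, $F\asymp Q$.* Put $g(s)=u(s)/s$ and $\tilde g(s)=C(s)/s$, so that $g'=-F/s^2$ and $\tilde g'=-Q/s^2$. Lemma A.1 says that $\tilde g(s/16)\le g(s)\le\tilde g(s/64)$. Applying this at $s/8$ and at $s$ gives
$$\tilde g(s/128)-\tilde g(s/64)\le g(s/8)-g(s)\le\tilde g(s/512)-\tilde g(s/16).$$
Equivalently,
$$\int_{s/128}^{s/64}\frac{Q(t)}{t^2}\,dt\le\int_{s/8}^s\frac{F(t)}{t^2}\,dt\le\int_{s/512}^{s/16}\frac{Q(t)}{t^2}\,dt .$$
By Lemma A.2, the outer integrals are $\asymp Q(s)/s$ and the middle one is $\asymp F(s)/s$. ∎

**Proof of Lemma A.4.** Let $\delta_{ij}=\min_\pm\|x_i\pm x_j\|$. Then $|c_{ij}|=1-\delta_{ij}^2/2\le e^{-\delta_{ij}^2/2}$.

Fix $i$ and an integer $t\ge1$. The open balls of radius $\delta/2$ around the points $\pm x_j$ are disjoint. By comparing volumes, at most $(2t+3)^q$ indices $j$ satisfy $t\delta\le\delta_{ij}<(t+1)\delta$. Their number is also at most $N$, and hence at most $(2t+3)^\kappa$. For $n\ge6\kappa/\delta^2$, since $\kappa\ge1$,
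$$\sum_{j\ne i}|c_{ij}|^n\le\sum_{t\ge1}\big((2t+3)e^{-3t^2}\big)^\kappa\le\sum_{t\ge1}(2t+3)e^{-3t^2}<\tfrac12 .$$
Gershgorin's theorem finishes the proof. ∎

**Proof of Lemma A.5.** Put $\ell=\min\{q-1,\lfloor\log_8N\rfloor\}$. Then $\ell\ge1$ and $\ell+1\ge\kappa/3$.

A maximal set with pairwise distances at least $\delta$ in the ball of radius $8\delta$ in $\mathbb R^\ell$ has at least $8^\ell$ points, by volume. Keep $8^\ell$ of them and lift each $y$ to $(y,\sqrt{1-\|y\|^2})\in\mathbb R^{\ell+1}\subseteq\mathbb R^q$. Call the resulting set $X^*$. Lifting does not decrease distances, and $c_{ij}\ge1-128\delta^2>0$. So $X^*$ is $\delta$-separated.

Let $V$ be the space of vectors $v$ with $\sum_iv_if(x_i)=0$ for every polynomial $f$ of degree at most $\ell$ on $\mathbb R^{\ell+1}$. Its codimension is at most $\binom{2\ell+1}\ell\le4^\ell\le8^\ell/2$. Let $M$ be the orthogonal projector onto $V$ divided by $\dim V$, and put $a_n=\operatorname{tr}(M\Gamma_n)$. Then $a_0=a_1=0$, and $a_n\le\operatorname{tr}\Gamma_n/\dim V\le2$ for all $n$.

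Expand $c^n$ to order $\ell$ at $c=1$. The Taylor polynomial contributes nothing to $v^\top\Gamma_nv$ for $v\in V$. The remainder has absolute value at most $\binom n{\ell+1}(1-c)^{\ell+1}$ on $[0,1]$. Using $\|v\|_1^2\le8^\ell\|v\|_2^2$, we obtain
$$a_n\le8^\ell\Big(\frac{128\,e\,n\delta^2}{\ell+1}\Big)^{\ell+1}\le(10^4sn)^{\ell+1}.$$
Since $\ell+1\ge2$ and $a_n\le2$, it follows that $a_n\le2\min\{1,10^4sn\}^2$. ∎

## B Proofs of Theorem 3.4 and Corollary 4.1

All DAGs in this appendix are plain. Walking backward from node $t$, and choosing each incoming edge with probability $w_e$, produces a uniformly random path from $0$ to $t$. Let $D_t$ be its depth, and let $(C_t,Q_t)$ be the pair at $t$.

Let $\nu_0=\Pr(D=0)$. For a ReLU edge $e$ leaving node $v(e)$, let $\nu_e$ be the fraction of end-to-end paths whose last ReLU edge is $e$. Expanding the final skips gives
$$k_H(c)=\nu_0c+\sum_e\nu_e\,h(k_{v(e)}(c)),\qquad C(s)=\nu_0s+\hat C(s),\qquad\hat C=\sum_e\nu_e\,\phi_1(C_{v(e)}).\tag{10}$$
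The function $\hat C$ is increasing and concave, and $Q=\hat C-s\hat C'$.

### B.1 Lemmas

**Lemma B.1 (Range of the circuit).** We have $\hat C(1)\le5n_*^{-2}$ and $Q(1)\ge n_*^{-4}/23$.

**Lemma B.2 (Fixed data).** Put $b=\nu_0$ if $X$ is linearly independent, $b=0$ if $X$ is affinely dependent, and $b=\min\{\nu_0,1-\nu_0\}$ otherwise. Then
$$b+Q(1)\lesssim_X\lambda(G,X)\lesssim_Xb+\hat C(1).$$

**Proof of Theorem 3.4.** The two lemmas give
$$b+n_*^{-4}\lesssim_X\lambda(G,X)\lesssim_Xb+n_*^{-2}.$$
Both $b$ and $n_*$ depend on $G$ only through the law of $D$. Since $b\le1$, we have $(b+n_*^{-2})^2\le2(b+n_*^{-4})$, which proves (a). If $\nu_0=0$ then $b=0$, which proves (b).

For $G_n^\pm$, the least depth is $n+1$, and it has probability $1/(n^2+1)\ge(n+1)^{-2}$. Thus $n_*=n+1$. Part (c) follows from (b), Lemma B.2, (5) and (6). ∎

### B.2 Proofs of lemmas

**Proof of Lemma B.1.** Two inequalities hold at every node, the second for all integers $n\ge0$:
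$$C_t(s)\ge\mathbb E\,(s^{-1/2}+D_t)^{-2},\qquad C_t(1)\le(n+1)^{-2}+\Pr(D_t<n).\tag{11}$$
Both hold at the input and are preserved by averaging. The first passes through a ReLU edge by Jensen's inequality, because $\phi_1(y^{-2})=(y+1)^{-2}$. The second is trivial for $n=0$. For $n\ge1$ it passes through a ReLU edge because $\phi_1$ is increasing and $1$-Lipschitz:
$$\phi_1\big(n^{-2}+\Pr(D_v<n-1)\big)\le(n+1)^{-2}+\Pr(D_v+1<n).$$

Sum these bounds for the ReLU edges with the weights $\nu_e$. For $n\ge1$ this gives
$$\hat C(s)\ge\mathbb E\big[\mathbf 1_{D\ge1}(s^{-1/2}+D)^{-2}\big],\qquad\hat C(1)\le(n+1)^{-2}+\Pr(1\le D<n).$$
Take $n=n_*$. The last probability is $0$ if $n=1$. Otherwise, by minimality of $n_*$, it is less than $(n-1)^{-2}\le4n^{-2}$. Hence $\hat C(1)\le5n^{-2}$. The first inequality gives $\hat C(n^{-2})\ge n^{-4}/4$.

By (3) and Jensen's inequality, using $\sum_e\nu_e\le1$,
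$$Q\ge\sum_e\nu_e\,\phi_1(C_{v(e)})^{3/2}\ge\hat C^{3/2}.$$
The concave function $\hat C$ lies below its tangent at $1$, and $\hat C'(1)\le\hat C(1)\le Q(1)^{2/3}$. Therefore
$$\tfrac14n^{-4}\le\hat C(n^{-2})\le Q(1)+n^{-2}\hat C'(1)\le Q(1)+n^{-2}Q(1)^{2/3}.$$
So either $Q(1)\ge n^{-4}/8$ or $Q(1)\ge8^{-3/2}n^{-3}$. In both cases $Q(1)\ge n^{-4}/23$. ∎

**Proof of Lemma B.2.** Let $J$ be the all-ones matrix and $p_0=k_H(0)$. By (10),
$$\bar K=\nu_0\Gamma+p_0J+E,$$
where $E$ is a nonnegative combination of the $\Gamma_n$ with $n\ge1$. Its coefficients sum to $\sum_e\nu_e\big(1-h(k_{v(e)}(0))\big)$. Lemma A.1, applied to the sub-DAG ending with each edge $e$, bounds this sum by $64\hat C(1)$. Thus $0\preceq E\preceq64N\hat C(1)I$.

Since $1/\pi\le h\le1$ on $[0,1]$, we have $p_0\asymp1-\nu_0$. It follows that $\lambda_{\min}(\nu_0\Gamma+p_0J)\asymp_Xb$ in each case:

- If $X$ is linearly independent, then $\Gamma\succ0$ and $J$ is singular.
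- If $X$ is affinely dependent, then $\Gamma$ and $J$ share a null vector.
- Otherwise $\Gamma$ and $J$ are both singular, while $\Gamma+J\succ0$.

Hence $b\lesssim_X\lambda(G,X)\lesssim_Xb+\hat C(1)$. Combining this with (9) proves the lemma. ∎

### B.3 Proof of Corollary 4.1

Let $s=r^{-2}$. By Theorem 3.3, it suffices to estimate $Q(s)$. At every node, $Q_t\le C_t\le r^{-2}$. By (3), a ReLU edge increases $Q$ by at most $r^{-3}$, so $Q_t\le r^{-3}\,\mathbb ED_t$. This proves the upper bound.

Now suppose all depths are at most $r$. Then (11) gives $C_t\ge(2r)^{-2}$. A ReLU edge therefore maps $Q$ to at least $(1+1/r)^{-3}\big(Q+(2r)^{-3}\big)$. If $L_t$ is the largest depth of a path to $t$, induction gives
$$Q_t\ge(1+1/r)^{-3L_t}(2r)^{-3}\,\mathbb ED_t\ge(2er)^{-3}\,\mathbb ED_t.\qquad∎$$

## C Proof of Theorem 5.1

Let $\Omega\subset(\mathbb S^{q-1})^N$ be the set of configurations without parallel points. Its complement is a finite union of submanifolds of codimension $q-1\ge2$, so $\Omega$ is connected. Every $k_t$ is analytic on $(-1,1)$ and maps this interval into itself. All the functions of $X$ below are therefore real-analytic on $\Omega$, and local identities between them hold throughout $\Omega$.

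We work with meromorphic germs at one point of $\Omega$, in stereographic coordinates. The $c_{ij}$ are rational in these coordinates. By the Jacobian criterion, the transcendence degree $\rho$ of $E_0=\mathbb C(c_{ij}:i<j)$ equals the generic rank of their Jacobian.

We use the following case of [15, Theorem 3].

**Ax's theorem.** If analytic germs $f_1,\dots,f_m$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ge m+\operatorname{rank}(\partial_jf_i),$$
where the rank is taken over the field of meromorphic germs.

Given two plain DAGs, list the unfoldings of the nodes of the first and then of the second, in topological order and without repetitions. Call the list $\tau^1=\mathsf x,\tau^2,\dots,\tau^A$, and let $k^1,\dots,k^A$ be the corresponding kernels. Each $\tau^a$ is a convex combination of $\mathsf x$ and symbols $\mathsf r[\tau^b]$ with $b<a$.

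For a triple $\alpha=(i,j,a)$ with $i<j$, put
$$k_\alpha=k^a(c_{ij}),\qquad y_\alpha=h(k_\alpha).$$

**Lemma C.1 (Algebraic independence).** The functions $y_\alpha$ are algebraically independent over $E_0$.

**Proof.** Put $\theta_\alpha=\arccos k_\alpha$, $\sigma_\alpha=\sin\theta_\alpha$ and $z_\alpha=e^{\mathrm i\theta_\alpha}$. Then
$$\sigma_\alpha^2=(1-k_\alpha)(1+k_\alpha),\qquad z_\alpha=k_\alpha+\mathrm i\sigma_\alpha,\qquad\pi y_\alpha=\sigma_\alpha+(\pi-\theta_\alpha)k_\alpha.\tag{12}$$
Let $I_a$ be the set of triples whose last index is at most $a$. We prove two statements by induction on $a$.

- $(\mathrm L_a)$: the $\theta_\alpha$ with $\alpha\in I_a$ are linearly independent over $\mathbb Q$ modulo constants.
- $(\mathrm A_a)$: the $y_\alpha$ with $\alpha\in I_a$ are algebraically independent over $E_0$.

*$(\mathrm L_a)$ implies $(\mathrm A_a)$.* The $\theta_\alpha$ include every $\arccos c_{ij}$, so their Jacobian has rank at least $\rho$. By Ax's theorem, the $\theta_\alpha$ and $z_\alpha$ with $\alpha\in I_a$ generate a field of transcendence degree at least $|I_a|+\rho$.

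Each such $k_\alpha$ is a nonzero element of $E_0(y_\beta:\beta\in I_a)$. By (12), $\theta_\alpha$ and $z_\alpha$ are algebraic over this field. It therefore has transcendence degree at least $|I_a|$ over $E_0$, which is $(\mathrm A_a)$.

*$(\mathrm L_1)$ holds.* A relation $\sum n_{ij}\arccos c_{ij}=\text{const}$ extends by continuity to all configurations. Take one in which $x_i=x_j$ is the only parallel pair. There $\arccos c_{ij}$ is not differentiable, while all the other angles are. So $n_{ij}=0$.

*$(\mathrm L_{a-1})$ and $(\mathrm A_{a-1})$ imply $(\mathrm L_a)$.* The ring $R=E_0[y_\beta:\beta\in I_{a-1}]$ is a polynomial ring. It contains every $k_\beta$ with $\beta\in I_a$, as an element of degree at most one. Fix $\alpha=(i,j,a)$. Since $\tau^a\ne\mathsf x$, the element $1+k_\alpha$ has degree exactly one and is therefore prime.

Suppose it divides $1\pm k_\beta$ for some $\beta\in I_a$. Then $1\pm k_\beta=\mu(1+k_\alpha)$ with $0\ne\mu\in E_0$. Comparing coefficients of the variables shows that $\beta$ has the same pair $(i,j)$ and that $\mu$ is a real constant. Letting $c_{ij}\to1$ gives $1\pm1=2\mu$. So the sign is $+$, $\mu=1$, and $k_\beta=k_\alpha$ in $R$. The two unfoldings then have the same coefficients, and so $\beta=\alpha$.

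Thus the prime $1+k_\alpha$ divides $\sigma_\alpha^2$ exactly once and divides no other $\sigma_\beta^2$. Hence $\sigma_\alpha^2$ times a product of other $\sigma_\beta^2$ is never a square in $\operatorname{Frac}R$. By Kummer theory, $(\operatorname{Frac}R)(\sigma_\beta:\beta\in I_a)$ has an automorphism over $\operatorname{Frac}R$ that negates $\sigma_\alpha$ and fixes the other $\sigma_\beta$. It sends $z_\alpha$ to $1/z_\alpha$ and fixes the other $z_\beta$.

Now suppose $\sum_{\beta\in I_a}n_\beta\theta_\beta$ is constant, with integers $n_\beta$. Then $\prod z_\beta^{n_\beta}$ is constant, and applying the automorphism gives $z_\alpha^{2n_\alpha}=1$. As $z_\alpha$ is not constant, $n_\alpha=0$. This holds for every $\alpha$ with last index $a$, and $(\mathrm L_{a-1})$ removes the remaining coefficients. ∎

**Proof of Theorem 5.1.** Statement 3 makes the two matrices equal, so it implies 1, and 1 implies 2. We show that 2 implies 3 outside a null set. There are countably many pairs of plain DAGs, so it suffices to treat one pair.

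Let $K,K'$ be their unnormalized matrices, and put $y_{ij}=(y_{(i,j,a)})_{a\le A}$. For $i<j$,
$$K_{ij}=\xi c_{ij}+L(y_{ij}),\qquad K_{ii}=P=\xi+L(\mathbf 1).$$
Here $\xi\ge0$, and $L$ is a nonzero linear form with nonnegative coefficients. The same formulas hold for $K'$ with $\xi',L'$. The pair $(\xi,L)$ lists the coefficients of $P\tau_H$, so statement 3 is equivalent to $(\xi,L)=(\xi',L')$.

The resultant of the two characteristic polynomials is analytic on $\Omega$. If it is not identically zero, statement 2 holds only on a null set, and we are done.

Suppose it is identically zero. It is a polynomial in the $c_{ij}$ and the $y_\alpha$. By Lemma C.1, it vanishes for every $X\in\Omega$ even when the $y_\alpha$ are replaced by arbitrary real numbers. So the two matrices have a common eigenvalue after any such substitution. We substitute $y_{ij}=tS_{ij}\eta$, where $S$ is symmetric with zero diagonal and $\eta$ has positive entries, and let $t\to\infty$.

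If $L\ne L'$, choose $\eta$ with $L(\eta)\ne L'(\eta)$ and take $S=J-I$. Then $K/t\to L(\eta)S$ and $K'/t\to L'(\eta)S$. The eigenvalues of $S$ are $N-1$ and $-1$, and the two multipliers are distinct and positive. The limiting spectra are disjoint, which is a contradiction. Hence $L=L'$, and $K'=K+(\xi'-\xi)\Gamma$ after any substitution.

Finally, let $S$ be the adjacency matrix of a path on $N$ vertices. Its eigenvalues are simple. Let $v_1,\dots,v_N$ be its unit eigenvectors, in the order of their eigenvalues. Choose $X\in\Omega$ with $v_l^\top\Gamma v_l=\|\sum_i(v_l)_ix_i\|^2\ne0$ for every $l$, which holds for almost every $X$.

By first-order perturbation theory, the $l$-th eigenvalues of $K'$ and $K$ differ by $(\xi'-\xi)\,v_l^\top\Gamma v_l+o(1)$. Eigenvalues with different indices are separated by a distance of order $t$. A common eigenvalue for all $t$ therefore forces $\xi=\xi'$, which gives statement 3. ∎
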